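# Limits of Parameter Estimation via Downsampling for Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider total variation (TV) regularization of a one-dimensional first kind integral equation, with Gaussian white noise of fixed level and a piecewise constant Galerkin discretization on $n$ cells. For Tikhonov regularization, Renaut, Horst, Wang, Cochran and Hansen justified downsampling by the convergence of the estimated parameter $\lambda^{(n)}$ to that of the continuous problem. They proposed an extension to edge enhancing regularization. We prove that, for TV, the convergence theorem fails for unbiased predictive risk estimation (UPRE) and generalized cross validation when the degrees of freedom are estimated, as usual, by the number of constant pieces.

For analytic kernels satisfying an injectivity condition, including the gravity kernel, we identify the almost sure limit of $\lambda^{(n)}$ when $\lambda$ has a positive lower bound. With positive probability this limit does not minimize the continuous UPRE. For a smooth kernel of rank three and sufficiently large data, $\lambda^{(n)}$ almost surely accumulates at every point of an interval. When all $\lambda>0$ are allowed, we construct a smooth kernel for which, almost surely, $\lambda^{(n)}\to0$ and the predictive error tends to infinity, whatever the source and noise level. This collapse also occurs for a residual set of analytic kernels.

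**Keywords:** Ill-posed inverse problem, Total variation, Galerkin method, Downsampling, Regularization parameter estimation

**AMS classification:** 65F22, 45B05, 62J07

## 1. Introduction

We wish to recover a source $f$ from noisy observations of the right hand side of
$$
(Tf)(s):=\int_0^1H(s,t)f(t)\,dt=g(s),\qquad 0\le s\le1. \tag{1}
$$
A Galerkin method with $n$ cells gives a system $A^{(n)}x\approx b^{(n)}$, and much of the cost of solving it lies in the search for a regularization parameter. Renaut, Horst, Wang, Cochran and Hansen [11] carry out this search on a downsampled system. Their justification is a theorem for Tikhonov regularization, truncated at the numerical rank. At fixed noise variance, the parameter $\lambda^{(n)}$ given by the unbiased predictive risk estimator (UPRE), generalized cross validation (GCV), or a discrepancy principle tends to the parameter given by the corresponding continuous functional. Convergence with the truncation index was studied later in [10]. After an experiment with a piecewise constant source, the authors of [11] leave edge enhancing regularization for future work.

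For total variation (TV) regularization the ingredients of such an extension appear to be available. The discrete problem is a lasso problem, so the number of constant pieces estimates the degrees of freedom without bias at each fixed $\lambda$ [4, 13, 14]. Duval and Peyré [5, 6] studied the convergence of lasso solutions on fine grids, and showed that a spike may split between two adjacent nodes. Closest to our subject, Poon and Peyré [9] computed the degrees of freedom of the problem without a grid, and observed numerically that counts on a grid can overestimate them.

These results do not determine what happens to the *minimizer* of the risk estimate as the grid is refined. Minimizing an unbiased estimate is known to introduce optimism [12], and risk estimators can be unreliable for ill-posed problems [7]. A different multiresolution rule for TV is given in [8]. To our knowledge the limit of $\lambda^{(n)}$ for a fixed integral equation has not been identified.

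The mechanism that we find is arithmetic. As $\lambda$ varies, the jumps of the continuous solution move at rationally independent speeds. By Kronecker's theorem they are all very close to grid points at some values of $\lambda$, and these values become dense as $n$ grows. At such a value, UPRE and GCV charge for the heights of the jumps but not for their fitted positions. The minimization finds these values, with three consequences.

1. For the *admissible* analytic kernels of Definition 3.1, and a search over $\lambda\ge\lambda_0>0$, the parameters converge almost surely to the minimizer of a functional that only counts jumps. For every such kernel, with positive probability, this is not a minimizer of the continuous UPRE (Theorems 3.1 and 3.2).
2. For a smooth kernel of rank three there need not be a limit at all (Theorem 4.1). Truncation at the numerical rank is therefore not a general remedy.
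3. For a search over all $\lambda>0$, there is a smooth kernel for which refinement almost surely drives $\lambda^{(n)}$ to zero and the error to infinity, although the continuous UPRE tends to $+\infty$ as $\lambda\to0$ (Theorem 4.2). The discrete collapse is generic among analytic kernels in the sense of Baire (Theorem 4.3).

Section 2 introduces the discretization and the functionals. The alignment lemma and the limit theorems are proved in section 3, and the examples are constructed in section 4. Remaining questions are collected in section 5.

### 1.1. Notation

The inner product and norm of $L^2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|m\|_1$ is the total variation norm of a signed measure. The space $C_0^l$ consists of the functions in $C^l[0,1]$ whose values at $0$ and $1$ are zero. Vectors of length $n$ are identified with step functions on $n$ equal cells through the normalized indicator basis, and $P_n$ is the orthogonal projector onto these functions. A dot denotes differentiation with respect to $\lambda$. Throughout, $H\in C^\infty([0,1]^2)$, $T1\ne0$, $g\in L^2$, and the noise level $\zeta>0$ is fixed.

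## 2. Background Material

### 2.1. Galerkin approximation with total variation

Let $W$ be a standard Brownian motion, and put
$$
Z(s)=\int_0^s g+\zeta W(s),\qquad y(u)=\int_0^1u\,dZ .
$$
For $u$ of bounded variation, $y(u)$ is defined for every path by integration by parts. Set $A^{(n)}=P_nTP_n$ and define $b^{(n)}$ by $\langle b^{(n)},u\rangle=y(P_nu)$. The entries of $b^{(n)}$ then have independent errors of variance $\zeta^2$ at every resolution. By the Cameron–Martin theorem [3], the laws of $Z$ for different $g$ have the same null sets.

The regularized solution is a step function
$$
x^{(n)}(\lambda)\in\operatorname*{argmin}_x\ \tfrac12\|A^{(n)}x-b^{(n)}\|^2+\lambda\,\mathrm{TV}(x), \tag{2}
$$
where $\mathrm{TV}(x)$ is the sum of the absolute heights of its jumps. Let $\Pi$ and $\Pi_n$ be the projectors onto the orthogonal complements of $T1$ and $P_nT1$, and define
$$
\phi(t)=\Pi T1_{[0,t]},\quad Y(t)=y(\phi(t)),\qquad
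\phi_n(t)=\Pi_nP_nT1_{[0,t]},\quad Y_n(t)=y(\phi_n(t)).
$$
All four vanish at $t=0$ and $t=1$. If $Z_n$ is the piecewise linear interpolant of $Z$, then $y(P_nu)-y(u)=-\int(Z_n-Z)u'$ for smooth $u$. Hence $(\phi_n,Y_n)\to(\phi,Y)$ in every $C^l$. For the same reason, $Y$ is the uniform limit of the functions $\langle b^{(n)},\phi(\cdot)\rangle$.

Write $x=c+\int1_{[0,t]}\,dm(t)$ and minimize over the constant $c$. The continuous counterpart of (2) becomes
$$
\min_m\ \tfrac12\|Km\|^2-\int Y\,dm+\lambda\|m\|_1,\qquad Km=\int\phi\,dm. \tag{3}
$$
Problem (2) is (3) with $(\phi_n,Y_n)$ in place of $(\phi,Y)$ and with $m$ supported on the grid $\{i/n\}$. A measure is optimal exactly when its *certificate* $\rho=Y-\langle Km,\phi(\cdot)\rangle$ satisfies
$$
|\rho|\le\lambda,\qquad \int\rho\,dm=\lambda\|m\|_1. \tag{4}
$$
In the discrete problem the inequality is required only on the grid.

For a minimizer put $R(\lambda)=\|Km\|^2-2\int Y\,dm$, and let $k(\lambda)\le\infty$ be the smallest support size of a minimizer. The discrete versions are $R^{(n)}$ and $k^{(n)}$. Thus $k^{(n)}$ counts jumps, and
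$$
\|A^{(n)}x^{(n)}(\lambda)-b^{(n)}\|^2=c_n+R^{(n)}(\lambda),\qquad c_n=\|\Pi_nb^{(n)}\|^2 .
$$
The following facts are standard for square integrable data, cf. [6].

**Lemma 1 (Stability).** *Suppose that $Y$ is a uniform limit of functions $\langle r,\phi(\cdot)\rangle$ with $r\in L^2$, and let $\lambda>0$.*

*(i) Problem (3) has a minimizer, and $Km$, $\rho$ and $R$ are the same for all minimizers.*

*(ii) Let $\lambda_i\to\lambda$ and $(\phi_i,Y_i)\to(\phi,Y)$ in $C^l$. Let $m_i$ be corresponding minimizers, either without a grid or on grids with spacing tending to zero. Then the $m_i$ are bounded and their weak-star accumulation points solve (3). The fits $K_im_i$ and the values of $R$ converge, the certificates converge in $C^l$, and $\liminf\#\operatorname{supp}m_i\ge k(\lambda)$.*

*(iii) With or without a grid, $\|Km\|$ is nonincreasing in $\lambda$ and $R$ is nondecreasing and nonpositive. Without a grid, $R$ is strictly increasing on $(0,\|Y\|_\infty]$, and $m=0$ exactly when $\lambda\ge\|Y\|_\infty$.*

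*Proof.* Choose $r$ with $\|Y-\langle r,\phi\rangle\|_\infty<\lambda/4$. The objective in (3), and the perturbed objectives for large $i$, are at least $\frac\lambda2\|m\|_1-\frac12\|r\|^2$. On bounded sets $K$ is continuous from the weak-star topology to the norm topology. This gives existence and boundedness. Strict convexity determines $Km$, and the assumption on $Y$ shows that $Km$ determines $\int Y\,dm$.

Every measure is a weak-star limit of grid measures of no larger norm, so accumulation points are minimizers. A weak-star limit of measures supported on at most $q$ points is supported on at most $q$ points. This proves (i) and (ii).

By (4) the minimum in (3) is $-\frac12\|Km\|^2$, and it is nondecreasing in $\lambda$. Comparing the objectives for $\lambda<\lambda'$ gives $\|m'\|_1\le\|m\|_1$ and $R(\lambda)\le R(\lambda')\le0$. If $R(\lambda)=R(\lambda')$, then $m$ is optimal for both parameters, and (4) forces $m=0$. Finally, (4) holds for $m=0$ exactly when $\|Y\|_\infty\le\lambda$. ∎

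### 2.2. Regularization parameter estimation

The standard unbiased estimate of the degrees of freedom of (2) is $1+k^{(n)}$ [4]. Up to additive constants and positive factors independent of $\lambda$, the UPRE and GCV functionals are
$$
U^{(n)}=R^{(n)}+2\zeta^2k^{(n)},\qquad
G^{(n)}=\frac{c_n+R^{(n)}}{\bigl(1-k^{(n)}/(n-1)\bigr)^2}-c_n ,
$$
with $G^{(n)}=\infty$ when the denominator vanishes. We write $V^{(n)}$ for either one. Always $V^{(n)}\ge R^{(n)}$.

By $\chi^2$ tail bounds and the Borel–Cantelli lemma, $c_n/n\to\zeta^2$ almost surely. Since $(1-u)^{-2}\ge1+2u$ on $[0,1)$, along any sequence of parameters with $R^{(n)}$ bounded we have
$$
V^{(n)}\ge R^{(n)}+(2\zeta^2-o(1))k^{(n)},\qquad
V^{(n)}=U^{(n)}+o(1)\ \text{ if $k^{(n)}$ is bounded}. \tag{5}
$$

Fix a lower bound $\lambda_0\ge0$. The *selected parameters* $\lambda^{(n)}$ are any sequence that minimizes $V^{(n)}$, to within $o(1)$, over the positive $\lambda\ge\lambda_0$. All $\lambda\ge\|Y_n\|_\infty$ give the same constant solution, so we agree that $\lambda^{(n)}\le\max(\lambda_0,\|Y_n\|_\infty)$.

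To define the continuous UPRE we need a regularity notion, as in [5, 9]. A point where $|\rho|=\lambda$ is called a *contact point*. By (4), minimizers are supported on contact points.

**Definition 2.1 (Regular parameter).** The parameter $\lambda$ is *regular* if:

- there are finitely many contact points $t_1,\dots,t_k$, and $\rho''(t_j)\ne0$ at each;
- the $2k$ functions $\phi(t_j),\phi'(t_j)$ are linearly independent;
- the minimizer $\sum a_j\delta_{t_j}$ has all $a_j\neq0$.

The case $k=0$ is allowed.

With signs $\eta_j=\rho(t_j)/\lambda$, the heights and positions solve
$$
F(\lambda,a,t):=\bigl(\rho_{a,t}(t_j)-\lambda\eta_j,\ \rho_{a,t}'(t_j)\bigr)_{j}=0,\qquad
\rho_{a,t}=Y-\sum_ia_i\langle\phi(t_i),\phi(\cdot)\rangle. \tag{6}
$$
Let $\Phi$ and $\Psi$ have columns $\phi(t_j)$ and $\phi'(t_j)$. A variation $(\delta a,\delta t)$ changes the fit by $e=\Phi\,\delta a+\Psi\operatorname{diag}(a)\,\delta t$, and it changes $F$ by
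$$
\bigl(-\Phi^*e,\ -\Psi^*e+\operatorname{diag}(\rho''(t_j))\,\delta t\bigr).
$$
If this vanishes, then $\|e\|^2=\sum a_j\rho''(t_j)\,\delta t_j^2\le0$. Hence $e=0$, $\delta t=0$ and $\delta a=0$. So $\partial F/\partial(a,t)$ is invertible, and this remains true if some heights are zero. By the implicit function theorem and (4), the regular parameters form an open set on which $k$ is locally constant and $(a,t)$ is smooth.

At a regular parameter define
$$
B=\Psi^*\Psi-\Psi^*\Phi(\Phi^*\Phi)^{-1}\Phi^*\Psi,\qquad
D=\operatorname{diag}\bigl(-\rho''(t_j)/a_j\bigr),\qquad
v=\Psi^*\Phi(\Phi^*\Phi)^{-1}\eta .
$$
Both $B$ and $D$ are positive definite. Differentiating (6) and eliminating $\dot a$ gives
$$
\dot t=\operatorname{diag}(a)^{-1}(B+D)^{-1}v. \tag{7}
$$
Differentiating with respect to the data instead shows that the fit has divergence $k+\operatorname{tr}B(B+D)^{-1}$. This is the formula of Poon and Peyré [9, Theorem 1]. The *continuous UPRE*, defined at regular parameters, is therefore
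$$
U^*(\lambda)=R(\lambda)+2\zeta^2\bigl(k(\lambda)+\operatorname{tr}B(B+D)^{-1}\bigr). \tag{8}
$$
The trace is the charge for fitting the positions. We compare $U^*$ with the functional that omits it,
$$
U^\flat(\lambda)=R(\lambda)+2\zeta^2k(\lambda),\qquad\lambda>0. \tag{9}
$$

## 3. Theoretical Results

### 3.1. Alignment of the jumps with the grid

A regular parameter is called *nonresonant* if $h\cdot\dot t\ne0$ for every nonzero $h\in\mathbb Z^k$.

**Lemma 2 (Alignment).** *Let $\lambda$ be regular and nonresonant. There is $L<\infty$ such that, for all large $n$, some $\lambda_n\in[\lambda,\lambda+L/n]$ has $k^{(n)}(\lambda_n)=k(\lambda)$. Consequently $V^{(n)}(\lambda_n)\to U^\flat(\lambda)$.*

*Proof.* The case $k=0$ is immediate. Otherwise choose $\kappa>0$ and disjoint closed intervals $I_j$ about the $t_j$, such that $\eta_j\rho>0$ and $\eta_j\rho''<-\kappa$ on $I_j$. Outside their interiors, $\max|\rho|<\lambda$.

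Apply the implicit function theorem to (6) with $(\phi_n,Y_n)$, without restricting the positions to the grid. This gives solutions $(a^n,t^n)$ which converge to $(a,t)$ in $C^1$ on a neighbourhood of $\lambda$.

Fix $\varepsilon>0$. By Kronecker's theorem, some segment $\{u\dot t(\lambda):0\le u\le L\}$ is $\varepsilon$-dense in $\mathbb R^k/\mathbb Z^k$. Uniformly for $0\le u\le L$,
$$
n\,t^n(\lambda+u/n)=n\,t^n(\lambda)+u\,\dot t(\lambda)+o(1).
$$
So for large $n$ there are $\lambda_n\in[\lambda,\lambda+L/n]$ and grid points $\tau_j$ with $|\tau_j-t^n_j(\lambda_n)|\le2\varepsilon/n$.

Place atoms at the $\tau_j$, and choose their heights $\alpha_j$ so that the discrete certificate $\tilde\rho_n$ satisfies $\tilde\rho_n(\tau_j)=\lambda_n\eta_j$. The matrix of this linear system tends to the invertible matrix $\Phi^*\Phi$. Comparison with (6) gives, for large $n$,
$$
|\alpha-a^n(\lambda_n)|\le C\varepsilon/n,\qquad|\tilde\rho_n'(\tau_j)|\le C\varepsilon/n,
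$$
where $C$ is independent of $\varepsilon$ and $n$. In particular $\eta_j\alpha_j>0$ and $\tilde\rho_n\to\rho$ in $C^2$.

At any other grid point $\tau_j+i/n$ of $I_j$, Taylor's formula yields
$$
0<\eta_j\tilde\rho_n(\tau_j+i/n)\le\lambda_n+\frac{C\varepsilon|i|-\kappa i^2/2}{n^2}<\lambda_n,
$$
provided that $C\varepsilon<\kappa/2$. Outside the intervals, $|\tilde\rho_n|<\lambda_n$ for large $n$. Thus (4) holds on the grid, and $k^{(n)}(\lambda_n)\le k$. The reverse inequality and the convergence of $V^{(n)}(\lambda_n)$ follow from Lemma 1 and (5). ∎

### 3.2. The solution path for admissible kernels

**Definition 3.1 (Admissible kernel).** The kernel $H$ is *admissible* if it is real analytic near $[0,1]^2$ and the range of $T^*$ is dense in $C^l[0,1]$ for every $l$.

By the Hahn–Banach theorem, density holds if no nonzero distribution $u$ supported in $[0,1]$ annihilates $H(s,\cdot)$ for all $s\in[0,1]$. This covers $H(s,t)=h(s-t)$ whenever $h\not\equiv0$ is analytic and integrable on $\mathbb R$. Indeed, if $h*u$ vanishes on $[0,1]$, then it vanishes on $\mathbb R$. Hence $\hat h\hat u=0$, and the entire function $\hat u$ is zero. In particular the gravity kernel $d\,(d^2+(s-t)^2)^{-3/2}$ used in [11] is admissible.

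The next lemma is a version of a standard argument for Gaussian fields, cf. [1, Chapter 6].

**Lemma 3 (Transversality).** *Let $H$ be admissible.*

*(i) For $l\ge1$, the functions $\langle r,\phi(\cdot)\rangle$ are dense in $C_0^l$. Any finite family of distinct derivatives $\phi^{(i)}(t)$, $0<t<1$, is linearly independent.*

*(ii) The law of $Y$ gives positive mass to every nonempty open subset of $C_0^l$, and zero mass to every $C^1$ hypersurface.*

*(iii) Let $\mathcal F(\theta)=\mathcal L_\theta Y+\mathcal F_0(\theta)\in\mathbb R^N$ on a finite-dimensional smooth manifold $\Theta$, with $\mathcal F_0$ smooth and deterministic. Suppose that the components of $\mathcal L_\theta$ are $N$ distinct functionals $Y\mapsto Y^{(i)}(t)$, with interior points $t$ depending smoothly on $\theta$. Then almost surely the derivative of $\mathcal F$ is onto at every zero. In particular there is no zero if $\dim\Theta<N$.*

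*Proof.* Given $w\in C^l_0$, choose $r_i$ with $T^*r_i\to w'$ in $C^{l-1}$. Then $\langle r_i,T1\rangle\to\int_0^1w'=0$, so $\langle r_i,\phi(t)\rangle=\int_0^tT^*\Pi r_i\to w(t)$ in $C^l$. Distinct interior evaluations of derivatives of order at most $l$ are independent on $C_0^l$, and (i) follows.

The functions $\langle r,\phi\rangle$ belong to the Cameron–Martin space of $Y$. A Gaussian measure on a separable Banach space has full support when this space is dense [3]. This gives the first part of (ii).

For orthonormal $r_1,\dots,r_N$ we may write
$$
Y=Y^\perp+\zeta\sum_i\xi_i\langle r_i,\phi\rangle,\qquad \xi_i=\int r_i\,dW,
$$
where $\xi$ is standard normal and independent of $Y^\perp$. Near a point of a hypersurface, take $N=1$ and choose $\langle r_1,\phi\rangle$ transversal to it. Locally, each line in this direction meets the hypersurface at most once. Conditioning on $Y^\perp$ and taking a countable cover completes (ii).

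Near a given $\theta$, use (i) to choose the $r_i$ so that the matrix with columns $\mathcal L_\theta\langle r_i,\phi\rangle$ is invertible. Given $Y^\perp$, we then have $\mathcal F(\theta)=M(\theta)(\xi-\Xi(\theta))$, with $M$ and $\Xi$ smooth and $M$ invertible. By Sard's theorem, $\xi$ is almost surely a regular value of $\Xi$. A countable cover proves (iii). ∎

**Lemma 4 (The solution path).** *Let $H$ be admissible. Then (3) has a unique minimizer, with finitely many atoms, for every $\lambda>0$. Moreover:*

*(i) Almost surely, every nonregular $\lambda$ is an endpoint of an interval of regular parameters on which $k$ equals $k(\lambda)$.*

*(ii) Each fixed $\lambda>0$ is almost surely regular and nonresonant.*

*Proof.* The certificate is analytic and vanishes at $0$ and $1$. Thus the contact points are interior and finite in number. The minimizer is unique by Lemmas 1(i) and 3(i).

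(i) Fix the number $q$ of contact points and their signs. There are countably many choices. System (6) has $2q$ equations in the $2q+1$ unknowns $(\lambda,a,t)$. We apply Lemma 3(iii) three times.

- If $\rho''(t_j)=0$ at a contact point, then also $\rho'''(t_j)=0$, since $t_j$ is a local extremum. This gives $2q+2$ equations, so almost surely it never happens.
- If two heights vanish, only $2q-1$ unknowns remain. Almost surely this never happens either.
- If one height vanishes, say $a_q=0$, then almost surely the Jacobian of $F$ with respect to the other $2q$ unknowns is invertible.

A nonregular $\lambda$ must be of the third kind. Since $\partial F/\partial(a,t)$ is invertible, the nearby zeros of $F$ form a curve parametrized by $\lambda$. On this curve $\dot a_q\ne0$, because otherwise its tangent would lie in the kernel of the Jacobian in the third case. Hence $\eta_qa_q(\lambda')<0$ for $\lambda'$ on one side of $\lambda$.

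For such $\lambda'$ close to $\lambda$, Lemma 1 shows that there is at most one contact point near each $t_j$ and none elsewhere. The first $q-1$ are present and carry nonzero heights. A contact point near $t_q$ would give a nearby zero of $F$ with $\eta_qa_q\ge0$, which is impossible. So $\lambda'$ is regular and $k(\lambda')=q-1=k(\lambda)$.

(ii) For fixed $\lambda$, one vanishing height already leaves fewer unknowns than equations. Thus $\lambda$ is almost surely regular.

Now fix $k\ge1$, the signs $\eta$, and $h\in\mathbb Z^k\setminus\{0\}$. Regard $(a,t,D)$ as independent variables in the connected open set where $\eta_ja_j>0$, $0<t_1<\dots<t_k<1$ and $D_{jj}>0$. We claim that the analytic function
$$
Q(a,t,D)=h^T\operatorname{diag}(a)^{-1}(B(t)+D)^{-1}v(t)
$$
is not identically zero.

Suppose that it is. Taking $D=\tau I$ with $\tau\to\infty$ gives $\sum h_jv_j(t)/a_j\equiv0$, so $v_j\equiv0$ for some $j$. The product $v_j\det(\Phi^*\Phi)$ is analytic on all of $(0,1)^k$. Therefore $v_j$ vanishes for distinct points in any order. Put
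$$
c=(\Phi^*\Phi)^{-1}\eta,\qquad S(t)=\eta^Tc=\|\Phi c\|^2 .
$$
Then $\partial S/\partial t_j=-2c_jv_j=0$. On the other hand $\langle\Phi c,\phi(t_j)\rangle=\eta_j$, so $S\ge\|\phi(t_j)\|^{-2}\to\infty$ as $t_j\to0$ with the other points fixed. This contradiction proves the claim.

Every zero of $Q$ therefore lies on one of the countably many hypersurfaces $\{\partial^\alpha Q=0,\ \nabla\partial^\alpha Q\ne0\}$, each of dimension $3k-1$. By Lemma 3(iii), almost surely none of them contains a solution of the $3k$ equations
$$
F=0,\qquad\rho_{a,t}''(t_j)+a_jD_{jj}=0 .
$$
In view of (7), this proves nonresonance. ∎

### 3.3. Convergence of $\lambda^{(n)}$

**Theorem 3.1 (Limit of $\lambda^{(n)}$).** *Let $H$ be admissible and $\lambda_0>0$. Almost surely, $U^\flat$ has a unique minimizer $\lambda^\flat$ on $[\lambda_0,\max(\lambda_0,\|Y\|_\infty)]$, and for both UPRE and GCV*
$$
\lambda^{(n)}\to\lambda^\flat,\qquad V^{(n)}(\lambda^{(n)})\to U^\flat(\lambda^\flat).
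$$
*The limit is either $\lambda_0$ or a nonregular parameter.*

*Proof.* By Lemma 4(ii), almost surely $\lambda_0$ and all positive rationals are regular and nonresonant. By Lemma 4(i), every $\lambda>\lambda_0$ is a limit of rationals with the same value of $k$. Since $R$ is continuous, Lemma 2 gives
$$
\limsup_n V^{(n)}(\lambda^{(n)})\le\inf_{\lambda\ge\lambda_0}U^\flat(\lambda).
$$
The sequence $\lambda^{(n)}$ is bounded. If a subsequence tends to $\lambda$, then Lemma 1 and (5) give $\liminf V^{(n)}(\lambda^{(n)})\ge U^\flat(\lambda)$ along it. Hence every accumulation point minimizes $U^\flat$, and the minimum values converge.

Near a regular parameter in $(\lambda_0,\|Y\|_\infty]$, $k$ is constant and $R$ is strictly increasing. So a minimizer is $\lambda_0$ or is nonregular. The corresponding observation at a fixed resolution appears in [14].

It remains to exclude two minimizers $\lambda'<\lambda''$. For such a pair, $\Delta=R(\lambda'')-R(\lambda')$ is a positive integer multiple of $2\zeta^2$. By the invertibility of the Jacobians in the proof of Lemma 4, the two associated zeros of $F$ extend to $C^1$ functions of $Y\in C_0^2$. Here we keep one height equal to zero at a nonregular parameter, and keep $\lambda$ fixed at $\lambda_0$. Thus $\Delta$ is locally a $C^1$ function of $Y$.

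Replacing $Y$ by $cY$ multiplies nonregular parameters by $c$, and $R(\lambda;cY)=c^2R(\lambda/c;Y)$. So the derivative of $\Delta$ in the direction $Y$ is $2\Delta$ if $\lambda'>\lambda_0$, and $2\Delta+\lambda_0\dot R(\lambda_0)$ if $\lambda'=\lambda_0$. Both are positive. By separability, the data with two minimizers lie in countably many $C^1$ hypersurfaces. These have probability zero by Lemma 3(ii). ∎

In this setting coarse and fine grids do agree asymptotically. Their common limit, however, need not be the parameter of the continuous problem.

**Theorem 3.2 (Comparison with the continuous UPRE).** *For every admissible $H$, every $g$ and all $\zeta,\lambda_0>0$, with positive probability $\lambda^\flat>\lambda_0$ and*
$$
\liminf_{\lambda\to\lambda^\flat}U^*(\lambda)>\inf_{\lambda\ge\lambda_0}U^*(\lambda),
$$
*where $\lambda$ ranges over regular parameters.*

*Proof.* By Lemma 3(ii) it suffices to construct a nonempty open set of data in $C^3_0$.

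Since $\phi(0)=0$, there is an interior point $t_1$ with $\langle\phi'(t_1),\phi(t_1)\rangle>0$. Choose $a>0$ with $a^2\|\phi(t_1)\|^2>2\zeta^2$, and another interior point $t_2$. Given $L>0$ and a sign $\eta_2$, choose a smooth $\rho_0$ vanishing at $0$ and $1$, with $|\rho_0|<\lambda_0$ except at $t_1$ and $t_2$, and with
$$
\rho_0(t_1)=\lambda_0,\quad\rho_0''(t_1)=-1,\quad\rho_0'''(t_1)=-L,\qquad
\rho_0(t_2)=\eta_2\lambda_0,\quad\rho_0''(t_2)=-\eta_2 .
$$
For $Y_0=\rho_0+a\langle\phi(t_1),\phi(\cdot)\rangle$, the minimizer at $\lambda_0$ is $a\delta_{t_1}$, and $R(\lambda_0)<-2\zeta^2$.

For $(\lambda,Y)$ near $(\lambda_0,Y_0)$, continue this solution of (6) with one atom. Let $\Sigma(\lambda,Y)$ be the maximum of $\eta_2\rho_{a,t}-\lambda$ near $t_2$, which is a $C^1$ function. If $\Sigma\le0$, the branch is optimal and $k=1$. If $\Sigma<0$, the parameter is also regular. If $\Sigma>0$, then $k\ge2$, because by Lemma 1 a minimizer with at most one atom would lie on the branch.

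At $(\lambda_0,Y_0)$, the derivatives $\dot a$, $\dot t$ and $\dot R$ along the branch are independent of $L$ and $\eta_2$, and $\dot t>0$ by (7). We may therefore choose $\eta_2$ so that $\partial_\lambda\Sigma\le-1$. Along the branch, expression (8) is
$$
R+2\zeta^2\Bigl(1+\frac{aB}{aB+\kappa}\Bigr),\qquad\kappa=-\rho_{a,t}''(t). \tag{10}
$$
At the base point, $\dot\kappa$ equals $L\dot t$ plus terms independent of $L$. Fix $L$ so large that (10) has negative derivative there.

Take $\delta>0$ so small that, when $|\lambda-\lambda_0|\le\delta$ and $\|Y-Y_0\|_{C^3}<\delta$, the preceding description holds, $\Sigma$ and (10) are strictly decreasing in $\lambda$, and $R$ stays below $-2\zeta^2$ and varies by less than $2\zeta^2$. Within this ball consider the open set of $Y$ with
$$
\Sigma(\lambda_0,Y)>0>\Sigma(\lambda_0+\delta,Y).
$$
It contains $cY_0$ for $c$ slightly larger than $1$, since $\Sigma(\lambda,cY)=c\,\Sigma(\lambda/c,Y)$.

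For $Y$ in this set let $\lambda_1$ be the zero of $\Sigma$. Then $U^\flat(\lambda_1)=R(\lambda_1)+2\zeta^2<0$. On $[\lambda_0,\lambda_1)$ we have $U^\flat\ge R(\lambda_0)+4\zeta^2$, which is larger. For $\lambda>\lambda_1$, either $U^\flat=0$, or $k\ge1$ and $R(\lambda)>R(\lambda_1)$. Hence $\lambda^\flat=\lambda_1$.

The lower limit of $U^*$ from the left at $\lambda_1$ is at least $R(\lambda_1)+4\zeta^2$. By (10) this exceeds its limit from the right. Since $U^*$ is strictly decreasing on $(\lambda_1,\lambda_0+\delta)$, the result follows. ∎

## 4. Kernels for Which Downsampling Fails

The examples are built from one plane curve. Let $\chi$ be smooth with compact support in $(0,1)$, with $\chi=1$ on $[1/4,3/4]$ and $0\le\chi<1$ elsewhere. For $\beta\ge1$ put
$$
\gamma_\beta(u)=\chi(u)\,(\cos2\pi u,\ \beta\sin2\pi u).
$$
On $[1/4,3/4]$ this curve traverses half of an ellipse. Define isometries $E_j:\mathbb R^2\to L^2$ by
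$$
(E_jz)(s)=\sqrt2\,(z_1\cos2\pi js+z_2\sin2\pi js).
$$
Any smooth curve $\phi$ that is orthogonal to the constants and vanishes at both endpoints arises, as in section 2.1, from the kernel $H=1+\partial_t\phi$.

We also use the following form of (4). Suppose that $\phi$ takes values in a finite-dimensional space, on which $y$ is represented by the vector $z$. Then $r=z-Km$ is the Euclidean projection of $z$ onto $\{r:|\langle r,\phi(\cdot)\rangle|\le\lambda\}$, and $R=|r|^2-|z|^2$.

### 4.1. A kernel of rank three

For a circle the jump does not move with $\lambda$, and its distance from the grid determines the parameter.

**Theorem 4.1 (Absence of a limit).** *Let $H=1+\partial_tE_1\gamma_1(t)$, let $\lambda_0\ge0$, and let $z\in\mathbb R^2$ represent $y\circ E_1$. Almost surely on the event $|z|^2>\lambda_0^2+4\zeta^2$, every point of*
$$
\Bigl[\lambda_0,\ \sqrt{\lambda_0^2+2\zeta^2}\,\Bigr]
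$$
*is an accumulation point of $\lambda^{(n)}$ along $n=4,8,16,\dots$, for both UPRE and GCV. The probability of this event tends to one as $|E_1^*g|\to\infty$.*

*Proof.* The last statement holds because $z\sim\mathcal N(E_1^*g,\zeta^2I)$.

With $\sigma_n=(n/\pi)\sin(\pi/n)$, the map $P_nE_1/\sigma_n$ is an isometry with range orthogonal to the constants. The data in these coordinates are $z^n=\sigma_nz+w_n$, where $w_n\to0$ and the sequence $(w_n)$ is independent of $z$. The convex hull of the points $\pm\gamma_1(i/n)$ is the regular $n$-gon. Let $\delta_n\in[0,\pi/n]$ be the angle between $z^n$ and the nearest vertex.

The residual is the projection of $z^n$ onto the polar polygon with inradius $\lambda/\sigma_n$. Each side of that polygon has half-length $(\lambda/\sigma_n)\tan(\pi/n)$. Hence $k^{(n)}=1$ exactly when
$$
\frac{|z^n|\sin\delta_n}{\tan(\pi/n)}\le\frac{\lambda}{\sigma_n}<|z^n|\cos\delta_n .
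$$
Below this range $k^{(n)}=2$, and above it $k^{(n)}=0$. The lower threshold is $\omega_n|z|+o(1)$, where $\omega_n=n\delta_n/\pi$. Uniformly in $\lambda$,
$$
V^{(n)}(\lambda)+|z|^2=\min(\lambda,|z|)^2+2\zeta^2k^{(n)}(\lambda)+o(1).
$$
Suppose that $\omega_n|z|\to\lambda'$ along a subsequence, with $\lambda'$ interior to the stated interval. Since
$$
\lambda'^2+2\zeta^2<\lambda_0^2+4\zeta^2<|z|^2,
$$
it follows that $\lambda^{(n)}\to\lambda'$ along this subsequence.

It remains to show that $(\omega_n)$ is almost surely dense in $[0,1]$. Condition on $(w_n)$ and put $\vartheta_n=n\arg z^n$ modulo $2\pi$. Change variables from $z$ to $z^n$ and apply the Riemann–Lebesgue lemma in the angle. This gives $\mathbb E[1_S\,e^{ih\vartheta_n}]\to0$ for every measurable set $S$ of values of $z$ and every integer $h\neq0$. Thus, for every arc $I$,
$$
\mathbb P(S\cap\{\vartheta_n\in I\})\to\mathbb P(S)\,|I|/2\pi .
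$$
If $S$ is the set on which $\vartheta_n\notin I$ for all $n\ge n_0$, we obtain $\mathbb P(S)=0$. Taking countably many arcs and all $n_0$ completes the proof. ∎

### 4.2. A kernel for which the parameter collapses

From now on $\lambda_0=0$. We say that the selection *collapses* if, for both UPRE and GCV,
$$
\lambda^{(n)}\to0\qquad\text{and}\qquad\|A^{(n)}x^{(n)}(\lambda^{(n)})-P_ng\|\to\infty .
$$
Since $H$ is bounded, the solutions then diverge in $L^1$ as well. By Lemma 1, no fixed $\lambda>0$ behaves in this way.

**Lemma 5 (Criterion for collapse).** *If $U^\flat$ is unbounded below on the regular nonresonant parameters, then the selection collapses.*

*Proof.* Lemma 2 gives $V^{(n)}(\lambda^{(n)})\to-\infty$. For fixed $\lambda>0$, we have $V^{(n)}\ge R^{(n)}(\lambda)$ on $[\lambda,\infty)$, and this bound converges. Hence $\lambda^{(n)}\to0$.

Let $m(\lambda)$ solve (3). By Lemma 1, for every $\lambda'>0$,
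$$
\liminf_n\|A^{(n)}x^{(n)}(\lambda^{(n)})\|\ge\|Km(\lambda')\| .
$$
Using $m(\lambda)$ as a competitor at the parameter $\lambda'$ gives
$$
\|Km(\lambda')\|^2\ge-R(\lambda)-2\lambda'\|m(\lambda)\|_1 .
$$
Let $\lambda'\to0$, and note that $-R\ge-U^\flat$ is unbounded above. ∎

We now join infinitely many ellipses:
$$
\phi(t)=\sum_{j\ge1}\mu_jE_j\gamma_2(2^jt-1),\qquad\mu_j=e^{-j^2}. \tag{11}
$$
The terms have disjoint supports in $t$, and the series converges with all derivatives. One jump can fit both noise coordinates of a block. On average this reduces the squared residual by $2\zeta^2$, which is exactly the charge in (9) and half of the limiting charge in (8). The same factor of two separates the minimal penalty of Birgé and Massart [2] from the unbiased penalty in model selection.

**Theorem 4.2 (Collapse).** *Let $H=1+\partial_t\phi$ with $\phi$ as in (11). For every $g\in L^2$ and $\zeta>0$, almost surely the selection over $\lambda>0$ collapses, while $U^*(\lambda)\to+\infty$ as $\lambda\to0$ through regular parameters.*

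*Proof.* By the Cameron–Martin theorem we may assume that $g=0$. The vectors $z_j$ representing $y\circ E_j$ are then independent with law $\mathcal N(0,\zeta^2I)$. By the Borel–Cantelli lemma, almost surely $c/j\le|z_j|\le Cj$ for all $j$, with random positive constants.

Conditions (4) separate into blocks. In block $j$, the residual $r_j$ is the projection of $z_j$ onto
$$
\{(p,q):p^2+4q^2\le\ell_j^2\},\qquad\ell_j=\lambda/\mu_j .
$$
Call the block *active* if $z_j$ lies outside this ellipse. Only finitely many blocks are active, and $R=\sum_j(|r_j|^2-|z_j|^2)$.

Fix $\lambda$. Almost surely no $z_j$ lies on the boundary of its ellipse or on a coordinate axis. An inactive block then has no contact point. An active block has exactly one, at a point $u=2^jt-1\in(1/4,3/4)$. There the second derivative of the certificate is nonzero, and $\gamma_2(u),\gamma_2'(u)$ are independent. Thus $\lambda$ is regular.

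In the coordinates of an active block, with its height $a$ rescaled by $\mu_j$ and with $\ell=\ell_j$,
$$
z_j=a\gamma_2(u)+\ell\operatorname{sign}(a)\,(\cos2\pi u,\ \tfrac12\sin2\pi u),\qquad D=4\pi^2\ell/|a| .
$$
Formula (7) becomes
$$
\frac{du}{d\ell}=\frac{\gamma_2'(u)\cdot\gamma_2(u)}{|\gamma_2(u)|^2\,\bigl(|a|B(u)+4\pi^2\ell\bigr)},
$$
where $B(u)$ is bounded away from zero. For $u\ne1/2$ this is strictly monotone in $|a|$. Its level sets are therefore null in $(a,u)$, and so are their images in the $z_j$ plane. Given the set of active blocks, the velocities are thus independent and have no atoms. So $\lambda$ is almost surely nonresonant.

Apply this to $\lambda_J=\sqrt{\mu_J\mu_{J+1}}$ for $J\ge1$. Then $\ell_j\le e^{-J}$ for $j\le J$, and $\ell_j\ge e^{j-1/2}$ for $j>J$. For large $J$ exactly the first $J$ blocks are active, and
$$
U^\flat(\lambda_J)=\sum_{j\le J}\bigl(2\zeta^2-|z_j|^2\bigr)+O(Je^{-2J}). \tag{12}
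$$
The sum is a nondegenerate random walk with mean zero and finite variance. Its lower limit is almost surely $-\infty$, and Lemma 5 applies.

Finally let $\lambda_{J+1}<\lambda\le\lambda_J$ with $J$ large. Blocks beyond $J+1$ are inactive, and block $J+1$ contributes at least $-|z_{J+1}|^2$ to $U^*$. Uniformly for $j\le J$ we have $D/B=O(Je^{-J})$, so each of these blocks contributes $2-o(1)$ degrees of freedom. By the strong law of large numbers,
$$
U^*(\lambda)\ge(4\zeta^2-o(1))J-\sum_{j\le J+1}|z_j|^2=(2\zeta^2+o(1))J .\qquad∎
$$

### 4.3. Generic analytic kernels

The kernel of Theorem 4.2 is not analytic, and its operator is not injective. Neither property is needed for collapse. For $0<w\le\infty$, let $\mathcal H_w$ be the Fréchet space of functions holomorphic on $\{|\operatorname{Im}s|<w,\ |\operatorname{Im}t|<w\}$ and real on $\mathbb R^2$, with locally uniform convergence. By Runge's theorem real polynomials are dense in it. It contains the gravity kernel when $w\le d/2$.

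**Theorem 4.3 (Generic collapse).** *There is a dense $G_\delta$ subset of $\mathcal H_w$, consisting of admissible kernels, such that for each of these kernels, every $g\in L^2$ and every $\zeta>0$, the selection over $\lambda>0$ collapses almost surely.*

*Proof. Step 1: admissibility is generic.* Approximability of a given polynomial by the range of $T^*$, to within a given strict tolerance in $C^l$, is an open condition on $H$. Thus the admissible kernels form a $G_\delta$ set.

This set contains $H_0+\varepsilon e^{s(t+1)}$ for every polynomial $H_0$ and $\varepsilon\ne0$. Indeed, an annihilating distribution, translated to $[1,2]$, would have a polynomial Laplace transform. It would then be supported at $0$, and hence vanish. So the set is dense.

*Step 2: reduction to open sets.* Take $g=0$ and $\zeta=1$, and consider kernels with $T1\ne0$. Let $\nu(\lambda)$ count the zeros of $\rho^2-\lambda^2$ in $[0,1]$ with multiplicity, and put $\bar U=R+\nu$. Every contact point is at least a double zero, so $U^\flat\le\bar U$.

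By Rolle's theorem, a zero of multiplicity $p$ produces at most $p$ zeros under a perturbation that is small in $C^p$. Together with Lemma 1, this shows that $\bar U$ is upper semicontinuous in $(H,\lambda,Z)$. By Fatou's lemma the sets
$$
\mathcal O_M=\Bigl\{H:\ T1\neq0,\ \ \mathbb P\bigl(\inf_{\lambda>0}\bar U(\lambda)<-M\bigr)>1-1/M\Bigr\},\qquad M=1,2,\dots,
$$
are open.

Let $H$ be admissible and belong to every $\mathcal O_M$. Then $\inf\bar U=-\infty$ almost surely. By scaling and the Cameron–Martin theorem, the same holds for $R+\zeta^2\nu$ with any $g$ and $\zeta$. By upper semicontinuity the infimum may be taken over rational $\lambda$, and Lemmas 4(ii) and 5 give collapse. By Baire's theorem it remains to prove that each $\mathcal O_M$ is dense.

*Step 3: a perturbation near $t=0$.* Let $H_0$ be a polynomial with $T_01\ne0$. Let $p\ge2$ bound the degree in $t$ of its curve $\phi_0$, and let $X_0$ be the span of the values of $\phi_0$. In (11), replace the $E_j$ by isometries whose ranges consist of polynomials, are mutually orthogonal, and are orthogonal to the range of $T_0$.

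Let $\Gamma$ be the sum of the first $L$ terms, extended by zero outside $[0,1]$, and let $X_1$ be the span of its values. For the curve $\Gamma$, almost surely $\nu=2k$ at each $\lambda_J$. By (12) we can choose $L$ so that
$$
\mathbb P\Bigl(\min_{J\le L}\bar U_\Gamma(\lambda_J)<-M-2p\Bigr)>1-1/M. \tag{13}
$$
Choose polynomial curves $\psi_i$ in $X_1$, vanishing at $0$ and $1$, with $\|\psi_i-\Gamma(i\,\cdot)\|_{C^p[0,1]}\to0$. Then choose $\varepsilon_i\downarrow0$ so fast that
$$
H_i=H_0+\varepsilon_i\partial_t\psi_i\to H_0\quad\text{in }\mathcal H_w .
$$
The curve of $H_i$ is $\phi_0+\varepsilon_i\psi_i$. We claim that almost surely, for each $\ell\in\{\lambda_1,\dots,\lambda_L\}$,
$$
\limsup_i\bar U_{H_i}(\varepsilon_i\ell)\le\bar U_\Gamma(\ell)+2p. \tag{14}
$$
Together with (13) and Fatou's lemma, this gives $H_i\in\mathcal O_M$ for large $i$, as required.

*Step 4: proof of (14).* Let $z=(z_0,z_1)\in X_0\oplus X_1$ represent the data. The residual $(r_0^i,r_1^i)$ is the projection of $z$ onto
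$$
\mathcal C_i=\bigl\{(r_0,r_1):\ |\varepsilon_i^{-1}\langle r_0,\phi_0\rangle+\langle r_1,\psi_i\rangle|\le\ell\ \text{ on }[0,1]\bigr\},
$$
so its norm is at most $|z|$. Hence the polynomials $q_i=\varepsilon_i^{-1}\langle r^i_0,\phi_0\rangle$ are uniformly bounded, and $r_0^i\to0$. They have degree at most $p$ and vanish at $0$, so $q_i(\cdot/i)\to0$ in $C^2[0,1]$.

It follows that every accumulation point of $r_1^i$ lies in $\mathcal C=\{r_1:|\langle r_1,\Gamma\rangle|\le\ell\}$. Conversely, if $r_1\in\mathcal C$ and $0<c<1$, then $(0,cr_1)\in\mathcal C_i$ for large $i$. Therefore $r_1^i$ tends to the projection of $z_1$ onto $\mathcal C$, and
$$
R_{H_i}(\varepsilon_i\ell)\to R_\Gamma(\ell)-|z_0|^2\le R_\Gamma(\ell).
$$

We count the contact points of the certificate $\rho_i$ on two intervals. First, $\varepsilon_i^{-1}\rho_i(\cdot/i)$ tends in $C^2[0,1]$ to the certificate for $\Gamma$, whose contacts are all double zeros. So $[0,1/i]$ eventually contributes at most $\nu_\Gamma(\ell)$.

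Second, on $[1/i,1]$ we have $\varepsilon_i^{-1}\rho_i=q_i+o(1)$ in $C^p$. Every subsequence has a further subsequence along which $q_i$ tends to a polynomial $q$ with $q(0)=0$. The polynomials $q\pm\ell$ are nonzero and have degree at most $p$. By Rolle's theorem, $[1/i,1]$ eventually contributes at most $2p$. This proves (14). ∎

## 5. Conclusions and Future Work

The convergence theorem of [11] for UPRE and GCV does not extend to TV regularization with the standard count of degrees of freedom. Fits and residual terms converge at every fixed $\lambda$, and the count is unbiased at every fixed $\lambda$. Nevertheless, minimization over a continuum of parameters removes the charge for the positions of the jumps.

For admissible kernels and a positive lower bound on $\lambda$, downsampling is asymptotically consistent, but what it computes is the minimizer of (9). For smooth kernels of finite rank, the parameters on nested grids can fail to converge. Without the lower bound, refinement gives unbounded error for a residual set of analytic kernels, including kernels arbitrarily close to the gravity kernel.

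We have not obtained a rate for the collapse, and it may be slow. We also do not know whether it occurs for the gravity kernel itself. The proofs use the exact TV penalty and a global search in $\lambda$. They do not cover smoothed penalties, traces computed from frozen weights in an iteratively reweighted method, or a search over a fixed finite list of parameters. Whether the downsampling theory extends to those methods is a question for further work.
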